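# Asymptotic and Finite Sample Analysis of Quantile Temporal Difference Learning with Non-Unique Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile temporal difference learning (QTD) is a central algorithm of distributional reinforcement learning. Its update is discontinuous and its fixed points can form a continuum. For general rewards, it is known only that the iterates approach the set of fixed points. We prove that discounted QTD, run along one Markovian trajectory, converges almost surely to a single, sample-path dependent fixed point. Nothing is assumed about the rewards, and square summability of the learning rates is both sufficient and necessary for this guarantee. For bounded rewards, we also give a finite sample bound that requires neither a density nor a unique fixed point. After $N$ transitions, the last iterate with $m$ quantiles has 1-Wasserstein error $\widetilde{\mathcal O}(N^{-1/2}+m^{-1})$. Both results follow from an analysis of order-preserving stochastic approximations, in which Poisson's equation is used without any continuity of the update.

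## 1 Introduction

Distributional reinforcement learning (RL; Bellemare et al. 2017) estimates the law of the return. Quantile temporal difference learning (QTD; Dabney et al. 2018), the learning rule behind QR-DQN, represents this law at a state $s$ by $m$ numbers $\theta(s,i)$, one for each level $\tau_i \doteq \frac{2i-1}{2m}$. After a transition $(S_n,R_{n+1},S_{n+1})$, it performs for every $i$ the update

$$
\theta_{n+1}(S_n,i)=\theta_n(S_n,i)+\alpha_{n+1}\Big(\tau_i-\frac1m\sum_{j=1}^m \mathbb I\{R_{n+1}+\gamma\theta_n(S_{n+1},j)<\theta_n(S_n,i)\}\Big), \tag{QTD}
$$

where $\gamma$ is the discount factor and $\{\alpha_n\}$ are learning rates.

A quantile is not unique when the distribution function is flat at its level, and this happens in simple problems. Suppose rewards are deterministic and a state has two equally likely successors. The target in (QTD) then has $2m$ atoms of mass $\frac1{2m}$. If the atoms are distinct, every $\tau_i$ falls on a flat piece.

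Rowland et al. (2024) accordingly prove that QTD approaches a *set* of fixed points. Their theorem leaves open whether the iterates converge or keep moving near that set. This is the first gap that we close. The second concerns rates. Recent finite sample analyses of QTD (Cheng et al. 2026a; arXiv:2612.42101) measure the error against a unique fixed point and use a restoring drift around it. They give no guarantee that holds for all bounded reward distributions. Table 1 summarizes the situation.

Blaser and Zhang (2024) resolve the analogous set-versus-point question for average reward TD. They view that algorithm as a stochastic approximation driven by a merely nonexpansive map. Building on Bravo and Cominetti (2024), they collect the noise in an auxiliary sequence $U_n$, control it through Poisson's equation, and study $x_n-U_n$ deterministically on each sample path. Their theorem needs a 1-Lipschitz update. In QTD, even the expected update is discontinuous once the rewards have atoms.

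**Table 1.** The closest results. The third column refers to convergence to one fixed point when there are many.

| | Covers QTD | Non-unique fixed points | Converges to one of them | Non-asymptotic |
|---|:-:|:-:|:-:|:-:|
| Bravo and Cominetti (2024) | | ✓ | ✓ | ✓ |
| Blaser and Zhang (2024) | | ✓ | ✓ | ✓ |
| Rowland et al. (2024) | ✓ | ✓ | | |
| Cheng and Zhang (2026) | ✓ | | | |
| Cheng et al. (2026a) | ✓ | | | ✓ |
| arXiv:2612.42101 | ✓ | | | ✓ |
| **This work** | ✓ | ✓ | ✓ | ✓ |

Like Blaser and Zhang (2024), we use Poisson's equation and an auxiliary sequence, but with order in place of continuity. The update is bounded by its value at a fixed reference point, and Poisson's equation is solved only at that point. The auxiliary sequence is reflected at zero instead of being averaged. This yields three contributions.

**First**, Theorem 4.2 proves that discounted QTD converges almost surely to a single fixed point, for arbitrary rewards and under the exact condition on the learning rates. Theorem 4.4 gives the sharp exponent of the convergence to this random limit when the rewards take finitely many values.

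**Second**, Theorem 4.6 gives a finite sample bound that is uniform over all reward distributions on $[0,1]$. Its dependence on the sample size is optimal up to logarithms.

**Third**, Theorem 4.8 treats $\gamma=1$. With bounded reward densities, QTD converges exactly when a fixed point exists. With atoms, it can diverge even then.

**Notations.** Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the infinity norm, $\mathbf 1$ is the all-one vector, and $a^+\doteq\max\{a,0\}$. We write $t_n\doteq\sum_{l=1}^n\alpha_l$ and, for $\gamma<1$, $H\doteq1/(1-\gamma)$. Initial iterates are deterministic.

## 2 Asymptotic Analysis of Order-Preserving Iterations

We study iterates $x_n\in\mathbb R^d$ of the form

$$
x_{n+1}(c)=x_n(c)+\alpha_{n+1}\,G_c\big(x_n(c),x_n,Y_{n+1}\big),\qquad c=1,\dots,d, \tag{SA}
$$

where each $G_c$ is measurable. The first argument of $G_c$ is the coordinate being moved. The second is the vector from which its target is built.

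**Assumption 2.1 (Markovian Noise).** There is an irreducible Markov chain $\{S_n\}$ on a finite set $\mathcal S$ such that the law of $(Y_{n+1},S_{n+1})$, given the history $\mathcal F_n$ up to time $n$, is a fixed function of $S_n$.

Let $P$ be the transition matrix of this chain and $\mu$ its stationary distribution. The expected update is

$$
g_c(z,x)\doteq\textstyle\sum_s\mu(s)\,\mathbb E[G_c(z,x,Y_1)\mid S_0=s].
$$

**Assumption 2.2 (Order).** We have $|G_c|\le1$. There is $\gamma\in[0,1)$ such that, for all $c$, $y$ and $a\ge0$,

$$
x\le x'+a\mathbf 1\ \text{ and }\ z\ge z'+\gamma a\quad\Longrightarrow\quad G_c(z,x,y)\le G_c(z',x',y). \tag{1}
$$

Taking $a=0$ shows that $G_c$ is nonincreasing in $z$ and nondecreasing in $x$. No continuity is required.

**Assumption 2.3 (Sign Change).** There is $z_0>0$ with $g_c(z_0,0)<0<g_c(-z_0,0)$ for all $c$.

By (1), the numbers

$$
T_c^-(x)\doteq\sup\{z:g_c(z,x)>0\},\qquad T_c^+(x)\doteq\inf\{z:g_c(z,x)<0\}
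$$

are then finite, and $T^-\le T^+$. Moreover, $x\le x'+a\mathbf 1$ with $a\ge 0$ implies $T^\pm(x)\le T^\pm(x')+\gamma a\mathbf 1$. Hence $T^-$ and $T^+$ are $\gamma$-contractions. The set of fixed points of (SA) is

$$
\mathcal X_*\doteq\{x:T^-(x)\le x\le T^+(x)\}.
$$

It is the fixed point set of the map that clips $x$ to $[T^-(x),T^+(x)]$. This map is only nonexpansive, and the expected update vanishes inside the clipping interval.

**Assumption 2.4 (Learning Rate).** The rates are deterministic, positive and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

All assumptions are preserved when $x_n$ is replaced by $-x_n$ and $G_c(z,x,y)$ by $-G_c(-z,-x,y)$. Every upper bound below therefore has a *mirror image*, which is a lower bound.

We now define the auxiliary sequence. Fix a coordinate $c$, a reference point $(z,w)\in\mathbb R\times\mathbb R^d$, a speed $v\ge0$ and a starting time $k$. Let

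$$
U_k\doteq0,\qquad U_{n+1}\doteq\big[U_n+\alpha_{n+1}\big(G_c(z,w,Y_{n+1})+v\big)\big]^+.
$$

Unrolling this recursion gives

$$
U_n=\max_{k\le j\le n}\ \sum_{l=j+1}^n\alpha_l\big(G_c(z,w,Y_l)+v\big). \tag{2}
$$

Subtracting $U_n$ removes the noise from (SA) in the following sense.

**Lemma 2.5.** Let Assumption 2.2 hold, and put $Z_n\doteq x_n(c)-z-U_n$. If $n\ge k$ and $x_n\le w+a\mathbf 1$ with $a\ge0$, then

$$
Z_{n+1}\le\max\{Z_n-v\alpha_{n+1},\ \gamma a+\alpha_{n+1}\}.
$$

*Proof.* If $x_n(c)\ge z+\gamma a$, then (1) gives

$$
x_{n+1}(c)-x_n(c)\le\alpha_{n+1}G_c(z,w,Y_{n+1})\le U_{n+1}-U_n-v\alpha_{n+1}.
$$

Otherwise $x_{n+1}(c)\le z+\gamma a+\alpha_{n+1}$, and $U_{n+1}\ge0$. ∎

**Theorem 2.6.** Let Assumptions 2.1–2.4 hold. Then the iterates of (SA) converge almost surely to a possibly sample-path dependent point $x_*\in\mathcal X_*$.

*Proof.* For each $c$ and each $(z,w)$ with rational entries, define

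$$
\rho_k(c,z,w)\doteq\sup_{n\ge j\ge k}\Big|\sum_{l=j+1}^n\alpha_l\big(G_c(z,w,Y_l)-g_c(z,w)\big)\Big|.
$$

Lemma B.1 uses Poisson's equation to show that, almost surely, these countably many sequences are all finite and tend to $0$. Fix such a sample path. The rest of the proof is deterministic.

Suppose $g_c(z,w)\le0$, and take $v=0$. Then (2) gives $U_n\le\rho_k(c,z,w)$. If $x_l\le w+a\mathbf 1$ for $k\le l<n$, iterating Lemma 2.5 yields

$$
x_n(c)\le\max\{x_k(c),\ z+\gamma a+\alpha_{k+1}\}+\rho_k(c,z,w). \tag{3}
$$

We first prove stability. We may take $z_0$ rational. Let $a_n\doteq\max_{l\le n}\max_c x_l(c)^+$. Applying (3) with $(z,w)=(z_0,0)$, $k=0$ and $a=a_n$ gives

$$
a_n\le\gamma a_n+\|x_0\|+z_0+\alpha_1+\max_c\rho_0(c,z_0,0).
$$

Thus $\{x_n\}$ is bounded above, and by the mirror image it is bounded below. Let $\overline x$ and $\underline x$ be its coordinatewise limit superior and limit inferior.

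Next we claim that, for every $c$,

$$
\overline x(c)\le\max\{\underline x(c),\,T_c^-(\overline x)\},\qquad \underline x(c)\ge\min\{\overline x(c),\,T_c^+(\underline x)\}. \tag{4}
$$

Take a rational $z>\max\{\underline x(c),T_c^-(\overline x)\}$. Since $T^-$ is continuous, there is a rational $w$ that exceeds $\overline x$ in every coordinate and satisfies $T^-_c(w)<z$. Then $g_c(z,w)\le0$, and $x_l\le w$ for all large $l$. Also, $x_k(c)<z$ for infinitely many $k$. Applying (3) with $a=0$ along these $k$ gives $\overline x(c)\le z$. This proves the first inequality, and the second is its mirror image.

If $\underline x(c)<\overline x(c)$, then (4) implies

$$
\overline x(c)-\underline x(c)\le T_c^-(\overline x)-T_c^+(\underline x)\le T_c^-(\overline x)-T_c^-(\underline x)\le\gamma\|\overline x-\underline x\|.
$$

Hence $\|\overline x-\underline x\|\le\gamma\|\overline x-\underline x\|$, so $x_n$ converges to some $x_*$.

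It remains to identify the limit. Suppose $x_*(c)>T_c^+(x_*)$. Choose a rational $(z,w)$ such that $w$ exceeds $x_*$ in every coordinate and $T_c^+(w)<z<x_*(c)$. Then $g_c(z,w)<0$. For all large $n$, (1) gives

$$
x_{n+1}(c)-x_n(c)\le\alpha_{n+1}G_c(z,w,Y_{n+1}).
$$

The right side sums to $-\infty$, a contradiction. Thus $x_*\le T^+(x_*)$, and the mirror image gives $x_*\ge T^-(x_*)$. ∎

**Remark 2.7.** Two features distinguish this argument. First, the usual decomposition of Markovian noise (Benveniste et al. 1990; Blaser and Zhang 2024) contains the change in the solution of Poisson's equation between $x_n$ and $x_{n+1}$. For a discontinuous update, this change can be of order one. It does not arise here, because the reference point never moves. Second, (4) bounds the *upper* limit by the *lower* map $T^-$. A coordinate can rest anywhere in its interval, but the drift carries it upward only as far as the lower end. Oscillations therefore contract, although distances between fixed points do not.

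## 3 Finite Sample Analysis of Order-Preserving Iterations

With a positive speed $v$, the same auxiliary sequence gives non-asymptotic bounds. Only one reference point per coordinate is needed.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $\{\alpha_n\}$ be positive and nonincreasing. Fix $w\in\mathbb R^d$, $N\ge1$, $v\in(0,1]$ and $B\ge0$, and put $A\doteq H(B+2)$. Consider a sample path on which every coordinate $c$ satisfies either $\max_{n\le N}x_n(c)\le w(c)$ or

$$
\sum_{l=k+1}^nG_c(w(c),w,Y_l)\le B-2v(n-k)\quad\text{for all }0\le k\le n\le N. \tag{5}
$$

Then $x_n\le w+2\phi_n\mathbf 1$ for all $n\le N$, where

$$
\phi_n\doteq\max\Big\{\max_c\,[x_0(c)-w(c)]-vt_n,\ \ \max_{0\le k\le n}\big[A\alpha_{k+1}-v(t_n-t_k)\big]\Big\}.
$$

If $g_c(w(c),w)\le-\epsilon<0$ for all $c$, then (5) holds for all $c$ with probability at least $1-\delta$, with

$$
v=\frac\epsilon4,\qquad B=\kappa+\frac{(2+\kappa)^2}{4\epsilon}\log\frac{dN}\delta.
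$$

Here $\kappa$ is the constant of Lemma A.1.

*Proof.* For each coordinate satisfying (5), define $U_n$ and $Z_n$ with reference point $(w(c),w)$, speed $v$ and starting time $0$. Lemma A.3 and (5) give

$$
\sum_{l=j+1}^n\alpha_l\big(G_c(w(c),w,Y_l)+2v\big)\le B\alpha_{j+1}.
$$

By (2) and $B\le A$,

$$
U_n\le\max_{j\le n}\big[B\alpha_{j+1}-v(t_n-t_j)\big]\le\frac BA\,\phi_n. \tag{6}
$$

We show by induction that $Z_n\le\phi_n$ for all these coordinates. This holds for $n=0$. Suppose it holds at time $n$. By (6),

$$
x_n\le w+a\mathbf 1,\qquad a\doteq(1+B/A)\,\phi_n\le2\phi_n.
$$

The remaining coordinates satisfy this inequality by hypothesis. Since $\phi_n\ge A\alpha_{n+1}$,

$$
\gamma a+(1+v)\alpha_{n+1}\le\Big(\gamma+\frac{B+2}A\Big)\phi_n=\phi_n.
$$

Lemma 2.5 now gives $Z_{n+1}\le\phi_n-v\alpha_{n+1}\le\phi_{n+1}$. This completes the induction and proves the first assertion. The second is Lemma B.2. ∎

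**Remark 3.2.** For geometric rates $\alpha_n=(1-\lambda)^{n-1}$, we have $t_n-t_k=(\alpha_{k+1}-\alpha_{n+1})/\lambda$. Therefore

$$
\max\Big\{A,\ \max_c\,[x_0(c)-w(c)]\Big\}\le\frac v\lambda\quad\Longrightarrow\quad\phi_n\le\frac v\lambda e^{-\lambda n}. \tag{7}
$$

Since $v/A$ is of order $\epsilon^2$ up to logarithms, $N$ samples suffice to resolve an expected update of size about $N^{-1/2}$. The slope of $g$ plays no role.

## 4 Application in Quantile Temporal Difference Learning

### 4.1 Distributional Reinforcement Learning Background

A fixed policy $\pi$ in a Markov decision process with a finite state space $\mathcal S$ generates transitions

$$
Y_{n+1}\doteq(S_n,R_{n+1},\Gamma_{n+1},S_{n+1}).
$$

The reward $R_{n+1}$ is real-valued. The discount $\Gamma_{n+1}\in\{0,\gamma\}$ is $0$ when an episode ends, in which case $S_{n+1}$ starts the next episode. In (QTD), $\gamma$ is read as $\Gamma_{n+1}$, and the entries of states other than $S_n$ are unchanged. Given the past, the law of $Y_{n+1}$ depends only on $S_n$.

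For a family $\eta=(\eta(s))_s$ of distributions, let $(\mathcal T\eta)(s)$ be the law of $R_1+\Gamma_1X$ given $S_0=s$, where $X$ is drawn from $\eta(S_1)$. Write

$$
\overline W_1(\eta,\eta')\doteq\max_sW_1(\eta(s),\eta'(s)).
$$

For bounded rewards and $\gamma<1$, the operator $\mathcal T$ is a $\gamma$-contraction in $\overline W_1$. Its fixed point $\eta^\pi$ is the return distribution (Bellemare et al. 2017).

Let $\eta_\theta(s)\doteq\frac1m\sum_i\delta_{\theta(s,i)}$, and let $F_{s,\theta}$ be the distribution function of $(\mathcal T\eta_\theta)(s)$. The fixed points of QTD are

$$
\Theta_*\doteq\big\{\theta:\ F_{s,\theta}(\theta(s,i)-)\le\tau_i\le F_{s,\theta}(\theta(s,i))\ \text{ for all }s,i\big\}.
$$

This is the limit set in Rowland et al. (2024).

### 4.2 Quantile Temporal Difference Learning

**Assumption 4.1 (Irreducibility).** The Markov chain $\{S_n\}$ is irreducible.

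We write $\mu_{\min}\doteq\min_s\mu(s)$ and

$$
t_{\rm hit}\doteq\max_{s,s'}\mathbb E\big[\min\{n\ge1:S_n=s\}\mid S_0=s'\big].
$$

**Theorem 4.2.** Let Assumption 4.1 hold and let $\gamma<1$. Let $\{\alpha_n\}$ be deterministic, positive and nonincreasing, with $\sum_n\alpha_n=\infty$.

1. If $\sum_n\alpha_n^2<\infty$, then for every $m$, every $\theta_0$ and all reward distributions, $\theta_n$ converges almost surely to a possibly sample-path dependent $\theta_*\in\Theta_*$.
2. If $\sum_n\alpha_n^2=\infty$, there is a one-state problem with rewards $\pm1$ and $m=1$ on which, almost surely, $\theta_n$ does not converge.

*Proof.* For $c=(s,i)$ and $y=(s_0,r,\Gamma,s_1)$, define

$$
G_c(z,\theta,y)\doteq\mathbb I\{s_0=s\}\Big(\tau_i-\frac1m\sum_j\mathbb I\{r+\Gamma\theta(s_1,j)<z\}\Big).
$$

Then (QTD) has the form (SA), with $|G_c|\le1$ and

$$
g_c(z,\theta)=\mu(s)\big(\tau_i-F_{s,\theta}(z-)\big).
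$$

If $\theta\le\theta'+a\mathbf 1$ and $z\ge z'+\gamma a$ with $a\ge0$, then

$$
r+\Gamma\theta(s_1,j)-z\le r+\Gamma\theta'(s_1,j)-z'.
$$

This verifies (1). Assumption 2.3 holds because $0<\tau_i<1$. The numbers $T_c^-(\theta)$ and $T_c^+(\theta)$ are the smallest and largest $\tau_i$-quantiles of $F_{s,\theta}$, so $\mathcal X_*=\Theta_*$. Theorem 2.6 proves the first part.

For the second part, take one state, $m=1$, $\Gamma_n\equiv\gamma$, and independent uniform signs $R_n$. Then

$$
\theta_{n+1}-\theta_n=\alpha_{n+1}\big(\tfrac12-\mathbb I\{R_{n+1}<\theta_n/H\}\big). \tag{8}
$$

This increment is at most $\alpha_{n+1}R_{n+1}/2$ when $\theta_n>-H$, and at least that amount when $\theta_n<H$. A convergent sequence eventually stays in one of these two regions. The partial sums of $\sum_n\alpha_nR_n$ would then be bounded below or bounded above. When $\sum_n\alpha_n^2=\infty$, they are almost surely unbounded in both directions. ∎

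**Remark 4.3.** The same verification covers three variants, each with its own set $\mathcal X_*$:

- synchronous QTD, where the noise is i.i.d.;
- QTD whose table is indexed by a function of the state, as under state aggregation;
- the quantile Huber update of Dabney et al. (2018), which is also a bounded nondecreasing function of each TD error.

In tabular QTD, each state may also have its own predictable rates, such as rates based on visit counts. It suffices that they satisfy the two sum conditions along the visits to that state. The series defining $\rho_k$ are then convergent martingales, and $\alpha_{k+1}$ in (3) is replaced by the largest rate used after time $k$.

We next quantify the convergence to the random limit for finitely supported rewards, which include deterministic rewards.

**Theorem 4.4.** Let Assumption 4.1 hold, let $\gamma<1$, and suppose the rewards take finitely many values. If $\alpha_n=(n+1)^{-b}$ with $b\in(\frac12,1]$, then

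$$
\limsup_{n\to\infty}\frac{\|\theta_n-\theta_*\|}{n^{1/2-b}\sqrt{\log\log n}}<\infty\quad\text{a.s.}
$$

*Proof.* Let $o_k\doteq\sup_{l,n\ge k}\|\theta_n-\theta_l\|$. Theorem 4.2 gives $o_k\to0$. Lemma C.1 defines a nonincreasing noise level $\rho_k\ge\alpha_{k+1}$, which is almost surely $\mathcal O(k^{1/2-b}\sqrt{\log\log k})$. By Lemma C.2, for every $k$ there is $k'>k$ with

$$
o_{k'}\le\gamma o_k+2\rho_k,\qquad t_{k'}-t_k\le C(o_k+\rho_k),
$$

where $C$ is deterministic. Apply this $J\doteq\lceil H\log k\rceil$ times. We reach an index $k''$ with

$$
o_{k''}\le o_k/k+2H\rho_k,\qquad t_{k''}-t_k\le C\big(Ho_k+3HJ\rho_k\big).
$$

The last bound tends to $0$, whereas $t_{2k}-t_k\ge\frac13$. Hence $k''\le2k$ for all large $k$, and $o_{2k}\le o_k/k+2H\rho_k$. Since $\|\theta_n-\theta_*\|\le o_n$ and $o_n$ is nonincreasing, the claim follows. ∎

**Remark 4.5.** The limit can be random, and the exponent cannot be improved. In example (8), $\Theta_*=[-H,H]$. Take $\theta_0=0$, and choose $\gamma$ so that $\sum_n\alpha_n^2<4H^2$. By Kolmogorov's inequality, the iterates stay in $(-H,H)$ forever with positive probability. On that event, $\theta_*$ equals $\frac12\sum_n\alpha_nR_n$, a random variable without atoms, and $\theta_*-\theta_n$ is the tail of this series. The tail multiplied by $n^{b-1/2}$ has a nondegenerate Gaussian limit law. So on that event, the error is almost surely not $o(n^{1/2-b})$.

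We turn to finite sample bounds for rewards in $[0,1]$. Let $F^{-1}(u)\doteq\inf\{z:F(z)\ge u\}$, which is $-\infty$ for $u\le0$ and $+\infty$ for $u>1$. For $u\in\mathbb R$, let $\theta^u$ be the solution of

$$
\theta(s,i)=\operatorname{clip}_{[-H,2H]}\big(F_{s,\theta}^{-1}(\tau_i+u)\big)\quad\text{for all }s,i.
$$

The right side is a $\gamma$-contraction, so $\theta^u$ exists and is unique. It is the fixed point obtained by shifting every quantile level by $u$.

**Theorem 4.6.** Let Assumption 4.1 hold and let $\gamma<1$. Suppose the rewards lie in $[0,1]$ and the entries of $\theta_0$ lie in $[0,H]$. Fix $N\ge3$ and $\delta\in(0,1)$, put $\ell\doteq\log(4|\mathcal S|mN/\delta)$, and use $\alpha_n=(1-\lambda)^{n-1}$.

1. Suppose $\epsilon\in(0,1]$ and $0<\lambda\le\frac1{H\ell}\min\big\{\frac{\mu_{\min}\epsilon^2}{36},\frac1{8t_{\rm hit}}\big\}$. Then, with probability at least $1-\delta$,
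$$
\theta^{-\epsilon}-\Delta\mathbf 1\le\theta_N\le\theta^{\epsilon}+\Delta\mathbf 1,\qquad\Delta\doteq\frac\epsilon\lambda e^{-\lambda N}.
$$
2. Suppose $\lambda=(\log N)/N$ and $N\ge8Ht_{\rm hit}\ell\log N$. Then, with probability at least $1-\delta$,
$$
\overline W_1(\eta_{\theta_N},\eta^\pi)\le\frac{6H^2}m+78\sqrt{\frac{H^5\,\ell\log N}{\mu_{\min}N}}.
$$

*Proof.* We begin with an elementary range bound, which also appears in arXiv:2612.42101. If all entries lie in $[-H,2H]$, then all targets lie in $[-H+1,2H-1]$. An entry outside the latter interval moves toward it, and every step has size at most $1$. Hence all iterates stay in $[-H,2H]$.

For the upper bound, let $w\doteq\theta^\epsilon+\frac\Delta2\mathbf 1$ and fix $c=(s,i)$. If $\tau_i+\epsilon>1$, then $w(c)\ge2H$, so $\theta_n(c)\le w(c)$ for all $n$. Otherwise the clipping is inactive, and $F_{s,\theta^\epsilon}(\theta^\epsilon(c))\ge\tau_i+\epsilon$. Passing from $\theta^\epsilon$ to $w$ raises the targets by at most $\gamma\Delta/2<\Delta/2$. Therefore

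$$
\tau_i-F_{s,w}(w(c)-)\le-\epsilon. \tag{9}
$$

For the lower bound, let $w'\doteq\theta^{-\epsilon}$. If $\tau_i-\epsilon\le0$, then $w'(c)=-H\le\theta_n(c)$ for all $n$. Otherwise $\tau_i-F_{s,w'}(w'(c)-)\ge\epsilon$, which is the mirror image of (9).

By Lemma C.3, with probability at least $1-\delta$, condition (5) for $w$ and its mirror image for $w'$ hold in all the coordinates where they are needed, with

$$
v=\frac{\epsilon\mu_{\min}}8,\qquad B=\frac\ell{4\epsilon}+\frac{\epsilon\mu_{\min}t_{\rm hit}\ell}2. \tag{10}
$$

Since $\ell\ge1\ge\epsilon$, the restriction on $\lambda$ gives

$$
\lambda A\le H\lambda\ell\Big(\frac9{4\epsilon}+\frac{\epsilon\mu_{\min}t_{\rm hit}}2\Big)\le\frac{\epsilon\mu_{\min}}{16}+\frac{\epsilon\mu_{\min}}{16}=v.
$$

The entries of $\theta_0-w$ and $w'-\theta_0$ are at most $2H\le A$. Thus (7) gives $2\phi_N\le\Delta/4$. Theorem 3.1 and its mirror image prove the first part.

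For the second part, take $\epsilon\doteq6\sqrt{H\ell\lambda/\mu_{\min}}$. The claimed bound is $6H^2/m+13H^2\epsilon$. If $\epsilon>1$, it follows from the range bound. Otherwise the first part applies, with $\Delta=\epsilon/\log N\le\epsilon$.

Coordinatewise inequalities pass to quantile functions, and $W_1$ is the $L^1$ distance between quantile functions. Hence

$$
\overline W_1(\eta_{\theta_N},\eta^\pi)\le\overline W_1(\eta_{\theta^\epsilon},\eta^\pi)+\overline W_1(\eta_{\theta^{-\epsilon}},\eta^\pi)+\Delta.
$$

Lemma C.4 bounds each of the first two terms by $6H^2(\epsilon+\frac1{2m})$. ∎

**Remark 4.7.** The schedule in the second part depends only on $N$. With $m=\lceil12H^2/\varepsilon\rceil$, error $\varepsilon$ is reached after

$$
\widetilde{\mathcal O}\Big(\frac{H^5}{\mu_{\min}\varepsilon^2}+Ht_{\rm hit}\Big)
$$

transitions. The factor $\varepsilon^{-2}$ is unavoidable, since the problem contains the estimation of a Bernoulli mean.

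The rates $n^{-b}$ with $b>\frac12$ cannot give such a bound. Take one state, $\gamma=0$, $\theta_0=0$ and $t_N\ge1$.

- If $m\ge t_N$, use the constant reward $1$. Since $\theta_N(i)\le\tau_it_N$, a fraction at least $1/(4t_N)$ of the entries are at most $\frac12$.
- If $m<t_N$, use uniform rewards. Every distribution with $m$ atoms then has error at least $1/(4m)$.

For every $m$, the worst-case error is thus at least $1/(8t_N)$. This is of order $N^{b-1}$ for $b<1$, and $1/\log N$ for $b=1$.

Finally, we consider $\gamma=1$, where oscillations no longer contract. Under a density condition, the Krasnoselskii–Mann argument of Bravo and Cominetti (2024) and Blaser and Zhang (2024) applies with few changes.

**Theorem 4.8.** Let Assumption 4.1 hold, let $\gamma=1$, and let $\alpha_n=(n+1)^{-b}$ with $b\in(\frac23,1]$. Suppose that, given $(S_0,\Gamma_1,S_1)$, the reward has a density bounded by some $\Lambda\ge1$. If $\Theta_*\neq\emptyset$, then $\theta_n$ converges almost surely to a point of $\Theta_*$. If $\Theta_*=\emptyset$, then almost surely $\theta_n$ does not converge.

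*Proof.* Define $(T\theta)(c)\doteq\theta(c)+g_c(\theta(c),\theta)/\Lambda$. Each $F_{s,\theta}$ is continuous, so the fixed point set of $T$ is $\Theta_*$. The density bound makes $z\mapsto z+g_c(z,\theta)/\Lambda$ nondecreasing, and (1) still holds with $\gamma=1$. For $a=\|\theta-\theta'\|$, these two facts give

$$
(T\theta)(c)\le\theta'(c)+a+g_c(\theta'(c)+a,\theta)/\Lambda\le(T\theta')(c)+a.
$$

Thus $T$ is nonexpansive (cf. Crandall and Tartar 1980). Put $\beta_n\doteq\Lambda\alpha_n$. Lemma C.5 constructs a sequence $z_n$ such that, almost surely, $z_n-\theta_n\to0$ and, for all large $n$,

$$
z_{n+1}=z_n+\beta_{n+1}(Tz_n-z_n+e_{n+1}),\qquad e_n\to0,\qquad\textstyle\sum_n\beta_n\|e_n\|<\infty. \tag{11}
$$

If $\Theta_*\ne\emptyset$, Lemma A.4 gives convergence on each such sample path. Conversely, (11) and $\sum_n\beta_n=\infty$ force any limit of $z_n$ to be a fixed point of $T$. ∎

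**Remark 4.9.** The density condition cannot simply be dropped. Take $\gamma=1$, one state, zero rewards, and termination with probability $p\in(0,\frac12)$ at each step. Then $0\in\Theta_*$. The entry $\theta_n(m)$ is never strictly below itself, so its increment is at least $\alpha_{n+1}(2\Gamma_{n+1}-1)/(2m)$. Under Assumption 2.4, $\theta_n(m)\to\infty$ almost surely, for every $m$.

### 4.3 Significance of Theorems 4.2 and 4.6

Rowland et al. (2024) prove that the distance from synchronous QTD to $\Theta_*$ vanishes when $\sum_n\alpha_n=\infty$ and $\alpha_n=o(1/\log n)$. They also treat an asynchronous variant. This conclusion can be weak: in example (8), $\Theta_*$ contains every possible return. Theorem 4.2 shows that the iterates can fail to converge under their conditions, and that square summability is exactly what rules this out.

Cheng and Zhang (2026) prove functional central limit theorems, using a positive density to obtain uniqueness and local stability. Cheng et al. (2026a) obtain the last-iterate rate $N^{-b/2}$ for polynomial learning rates, and $N^{-1/2}$ for a tuned harmonic schedule, both up to logarithms. The preprint arXiv:2612.42101 studies minimax optimality in Wasserstein distances. These analyses give finer information near a unique, locally stable target. Theorem 4.6 allows atoms, gaps in the support and multiple fixed points, and its constants do not depend on the reward distributions.

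We do not claim that the factor $H^5$ is optimal. With a generative model, categorical TD attains $H^3$ (Peng et al. 2024).

## 5 Related Work

**Convergence to a Point in Stochastic Approximation.** The differential inclusion method (Benaïm et al. 2005), used by Rowland et al. (2024), allows discontinuous updates but identifies only a limit set. Yu et al. (2024) obtain single limits through shadowing, for Lipschitz expected updates and rapidly decreasing learning rates. For polynomial rates, the nonexpansive analyses need $b>\frac23$ with martingale noise of bounded variance (Bravo and Cominetti 2024), and $b>\frac45$ in the Markovian setting of Blaser and Zhang (2024). Theorem 2.6 assumes the order condition (1) instead. It covers every $b\in(\frac12,1]$ without continuity.

**Comparison Arguments and Learning Rates.** Tsitsiklis (1994) uses monotonicity and auxiliary noise sequences to analyze Q-learning. Our reflected sequence is the recursion of Lindley (1952). Closing coordinatewise reflection bounds with a contraction is familiar from Harrison and Reiman (1981). Geometrically decreasing steps go back to Goffin (1977), and Davis et al. (2024) analyze them in stochastic nonsmooth optimization. The sample complexity in Remark 4.7 has the same form as the bound of Li et al. (2020) for asynchronous Q-learning.

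**Distributional RL.** Dabney et al. (2018) show that the quantile-projected Bellman operator contracts in the $\infty$-Wasserstein distance. Rowland et al. (2024) extend this to all choices of quantile, which include our $T^\pm$, and bound the approximation error of the fixed points. Lemma C.4 adapts their bound to shifted levels. Cheng et al. (2026b) study the statistical error of an empirical quantile fixed point.

## 6 Conclusion

Discounted QTD converges almost surely to a single fixed point for all reward distributions, and square summability is the exact condition for this guarantee. With geometric learning rates, its last iterate learns the return distribution at rate $\widetilde{\mathcal O}(N^{-1/2}+m^{-1})$, uniformly over rewards in $[0,1]$. Three questions remain. What is the optimal dependence of QTD on the horizon without regularity? Which undiscounted problems with atomic rewards lead to convergence? What happens in control, where greedy action selection breaks the order condition?

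## A Mathematical Background

**Lemma A.1 (Poisson's Equation).** Let Assumption 2.1 hold and let $f$ be measurable with $|f|\le1$. Put

$$
\hat f(s)\doteq\mathbb E[f(Y_1)\mid S_0=s],\qquad\bar f\doteq\mu^\top\hat f,\qquad\nu\doteq(I-P+\mathbf 1\mu^\top)^{-1}\hat f.
$$

Then $\nu-P\nu=\hat f-\bar f\mathbf 1$, and $\max\nu-\min\nu\le\kappa$ for a constant $\kappa$ that depends only on $P$. Consequently,

$$
f(Y_{n+1})-\bar f=M_{n+1}+\nu(S_n)-\nu(S_{n+1}), \tag{12}
$$

where $M_{n+1}\doteq f(Y_{n+1})+\nu(S_{n+1})-\hat f(S_n)-(P\nu)(S_n)$. Given $\mathcal F_n$, the variable $M_{n+1}$ has mean zero and lies in an interval of length $2+\kappa$.

**Lemma A.2 (Hoeffding, Ville, Azuma).** A centered variable $X$ in an interval of length $L$ satisfies $\mathbb Ee^{\beta X}\le e^{\beta^2L^2/8}$. A nonnegative supermartingale satisfies $\Pr(\sup_nX_n\ge u)\le\mathbb EX_0/u$. Martingale differences with $|X_l|\le c_l$ satisfy

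$$
\Pr\Big(\sup_n\Big|\sum_{l\le n}X_l\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_lc_l^2}\Big).
$$

**Lemma A.3 (Abel's Inequality).** Let $\{\alpha_l\}$ be nonnegative and nonincreasing. If $\sum_{l=k+1}^jf_l\le B$ for all $k\le j\le n$, then $\sum_{l=k+1}^n\alpha_lf_l\le\alpha_{k+1}B$.

**Lemma A.4 (Theorem 2.1 of Bravo and Cominetti 2024).** Let $T$ be a nonexpansive map on a finite-dimensional normed space, with at least one fixed point. Let $\beta_n\in(0,1)$ satisfy $\sum_n\beta_n(1-\beta_n)=\infty$. Then every sequence satisfying (11) converges to a fixed point of $T$.

## B Additional Lemmas from Sections 2 and 3

**Lemma B.1.** Let Assumptions 2.1 and 2.4 hold, and let $f$ be measurable with $|f|\le1$. Then $\sum_n\alpha_n(f(Y_n)-\bar f)$ converges almost surely.

*Proof.* Use (12). The martingale $\sum_n\alpha_nM_n$ is bounded in $L^2$, so it converges almost surely. The series $\sum_n\alpha_n(\nu(S_{n-1})-\nu(S_n))$ converges by Dirichlet's test, since $\alpha_n\downarrow0$ and the unweighted partial sums are bounded. ∎

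**Lemma B.2.** The last assertion of Theorem 3.1 holds.

*Proof.* Fix $c$ and $k<N$, and apply (12) to $f=G_c(w(c),w,\cdot)$. Let $\beta\doteq4\epsilon/(2+\kappa)^2$. By Lemma A.2, the process $\exp\big(\beta\sum_{l=k+1}^n(M_l-\epsilon/2)\big)$ is a supermartingale. Except with probability $\delta/(dN)$, it stays below $dN/\delta$. In that case, for all $n\ge k$,

$$
\sum_{l=k+1}^nf(Y_l)\le-\frac\epsilon2(n-k)+\kappa+\frac1\beta\log\frac{dN}\delta.
$$

A union bound over $c$ and $k$ completes the proof. ∎

## C Additional Lemmas from Section 4

In Lemmas C.1 and C.2, the hypotheses of Theorem 4.4 are in force. For $c=(s,i)$, write

$$
\theta_{n+1}(c)-\theta_n(c)=\alpha_{n+1}\big(\mathbb I\{S_n=s\}D_n(c)+\xi_{n+1}(c)\big),\qquad D_n(c)\doteq\tau_i-F_{s,\theta_n}(\theta_n(c)-).
$$

The $\xi_{n+1}(c)$ are martingale differences bounded by $1$.

**Lemma C.1.** Define

$$
\rho_k\doteq\alpha_{k+1}+\max_c\sup_{n\ge j\ge k}\Big|\sum_{l=j+1}^n\alpha_l\xi_l(c)\Big|+\max_s\sup_{n\ge j\ge k}\Big|\sum_{l=j+1}^n\alpha_l\big(\mathbb I\{S_{l-1}=s\}-\mu(s)\big)\Big|.
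$$

Almost surely, $\rho_k=\mathcal O(k^{1/2-b}\sqrt{\log\log k})$.

*Proof.* By (12) and Lemma A.3, the last sum is a weighted sum of bounded martingale differences, up to an error of at most $\kappa\alpha_{k+1}$. Also, $\sum_{l>k}\alpha_l^2=\mathcal O(k^{1-2b})$. For a sufficiently large constant $C$, Lemma A.2 therefore gives

$$
\Pr\big(\rho_k>Ck^{1/2-b}\sqrt{\log\log k}\big)=\mathcal O\big((\log k)^{-2}\big).
$$

Apply the Borel–Cantelli lemma along the powers of $2$, and use that $\rho_k$ is nonincreasing. ∎

**Lemma C.2.** There is a deterministic $C$ such that, almost surely, for every $k$ there is $k'>k$ with $o_{k'}\le\gamma o_k+2\rho_k$ and $t_{k'}-t_k\le C(o_k+\rho_k)$.

*Proof.* There are finitely many outcomes $(r,\Gamma,s_1,j)$, so all $D_n(c)$ lie in one finite set. Let $D_*\in(0,1]$ be the smallest nonzero absolute value in this set. Let $k'$ be the first index with

$$
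D_*\mu_{\min}(t_{k'}-t_k)>o_k+\rho_k.
$$

Since $\alpha_{k'}\le\rho_k$, the time bound holds with $C=1+1/(D_*\mu_{\min})$.

Fix $c$. Let $\underline L$ and $\overline L$ be the infimum and supremum of $T_c^-(\theta_n)$ over $n\ge k$. Then $\overline L-\underline L\le\gamma o_k$. For $n\ge k$, we have $D_n(c)\ge D_*$ when $\theta_n(c)<\underline L$, and $D_n(c)\le0$ when $\theta_n(c)>\overline L$.

If $\theta_n(c)<\underline L$ throughout $k\le n<k'$, then

$$
\theta_{k'}(c)-\theta_k(c)\ge D_*\mu_{\min}(t_{k'}-t_k)-\rho_k>o_k,
$$

which is impossible. So the coordinate is at least $\underline L$ at some time in $[k,k')$.

Now let $n\ge l\ge k'$. Considering the last time up to $l$ at which the coordinate is at least $\underline L$ gives

$$
\theta_l(c)\ge\underline L-\rho_k.
$$

Considering the last time in $[l,n]$, if any, at which it is at most $\overline L$ gives

$$
\theta_n(c)\le\max\{\theta_l(c),\overline L\}+\rho_k.
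$$

Hence $\theta_n(c)-\theta_l(c)\le\gamma o_k+2\rho_k$. The same argument with $T^+$ bounds $\theta_l(c)-\theta_n(c)$. ∎

**Lemma C.3.** In the proof of Theorem 4.6, the following holds with probability at least $1-\delta$. Every coordinate satisfying (9) satisfies (5) with the constants (10), and the mirror statement holds for $w'$.

*Proof.* Fix $k<N$ and a coordinate $c=(s,i)$ satisfying (9). Put $I_l\doteq\mathbb I\{S_{l-1}=s\}$ and $f_l\doteq G_c(w(c),w,Y_l)$. If $I_l=0$, then $f_l=0$. If $I_l=1$, then given $\mathcal F_{l-1}$, the variable $f_l$ has mean at most $-\epsilon$ and lies in an interval of length $1$. By Lemma A.2, $\exp\big(4\epsilon\sum_{l=k+1}^n(f_l+\epsilon I_l/2)\big)$ is a supermartingale. Except with probability $e^{-\ell}$,

$$
\sum_{l=k+1}^nf_l\le\frac\ell{4\epsilon}-\frac\epsilon2\sum_{l=k+1}^nI_l\quad\text{for all }n\ge k. \tag{13}
$$

To count visits, let $u(s')$ be the expected time to reach $s$ from $s'$, with $u(s)=0$. The mean return time to $s$ is $1/\mu(s)$, so $u$ solves Poisson's equation

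$$
(Pu)(s')-u(s')=\mathbb I\{s'=s\}/\mu(s)-1.
$$

The function $\psi\doteq1+u/t_{\rm hit}$ takes values in $[1,2]$, and $\psi(s)=1$. Hence

$$
\frac{(P\psi)(s')}{\psi(s')}\le\exp\Big(\frac{\mathbb I\{s'=s\}/\mu(s)-1/2}{t_{\rm hit}}\Big).
$$

It follows that $\psi(S_n)\exp\big(t_{\rm hit}^{-1}\sum_{l=k+1}^n(\frac12-I_l/\mu(s))\big)$ is a supermartingale whose initial value is at most $2$. Except with probability $2e^{-\ell}$,

$$
\sum_{l=k+1}^nI_l\ge\mu_{\min}\Big(\frac{n-k}2-t_{\rm hit}\ell\Big)\quad\text{for all }n\ge k. \tag{14}
$$

Together, (13) and (14) give (5) with the constants (10). A union bound over (13), its mirror image and (14) has total failure probability at most $(2m+2)|\mathcal S|Ne^{-\ell}\le\delta$. ∎

**Lemma C.4.** For rewards in $[0,1]$, $\gamma<1$ and $u\in\mathbb R$,

$$
\overline W_1(\eta_{\theta^u},\eta^\pi)\le6H^2\Big(|u|+\frac1{2m}\Big).
$$

*Proof.* Fix $s$, and put $h\doteq|u|+\frac1{2m}$ and $q\doteq\operatorname{clip}_{[-H,2H]}\circ F^{-1}_{s,\theta^u}$. The function $q$ is nondecreasing on $\mathbb R$, with total increase $3H$. On $(0,1)$, it is the quantile function of $(\mathcal T\eta_{\theta^u})(s)$.

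For $t\in(\frac{i-1}m,\frac im)$, the quantile function of $\eta_{\theta^u}(s)$ equals $q(\tau_i+u)$, and $|\tau_i+u-t|\le h$. Therefore

$$
W_1\big(\eta_{\theta^u}(s),(\mathcal T\eta_{\theta^u})(s)\big)\le\int_{\mathbb R}\big(q(t+h)-q(t-h)\big)\,dt=6Hh.
$$

Since $\mathcal T$ is a $\gamma$-contraction with fixed point $\eta^\pi$, we have $\overline W_1(\eta_{\theta^u},\eta^\pi)\le H\,\overline W_1(\eta_{\theta^u},\mathcal T\eta_{\theta^u})$. ∎

**Lemma C.5.** Under the hypotheses of Theorem 4.8, there is a sequence $z_n$ that almost surely satisfies $z_n-\theta_n\to0$ and (11).

*Proof.* Given $S_n$, the expected update is bounded and $2\Lambda$-Lipschitz in $\theta$. The solution in Lemma A.1 is linear in this expectation, so it is also bounded and Lipschitz in $\theta$. Apply (12) to each coordinate at $\theta=\theta_n$, and use $\|\theta_{n+1}-\theta_n\|\le\alpha_{n+1}$. This gives

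$$
\theta_{n+1}=(1-\beta_{n+1})\theta_n+\beta_{n+1}\big(T\theta_n+M_{n+1}+\nu_n-\nu_{n+1}+\mathcal O(\beta_{n+1})\big).
$$

Here $\nu_n$ is the solution at $(\theta_n,S_n)$ divided by $\Lambda$, the $M_{n+1}$ are bounded martingale differences, and the hidden constant is deterministic.

Choose $n_0$ with $\beta_{n_0}<1$, and define

$$
U_{n_0}\doteq0,\qquad U_{n+1}\doteq(1-\beta_{n+1})U_n+\beta_{n+1}M_{n+1},\qquad z_n\doteq\theta_n+\beta_n\nu_n-U_n.
$$

Since $\beta_{n+1}\ge\frac1{n+2}$ and $1\le\beta_n/\beta_{n+1}\le\frac{n+2}{n+1}$, we have

$$
0\le\beta_{n+1}-(1-\beta_{n+1})\beta_n\le\beta_n\beta_{n+1}. \tag{15}
$$

Substitution shows that $z_n$ obeys the recursion in (11) with $e_{n+1}=T\theta_n-Tz_n+\mathcal O(\beta_n)$. As $T$ is nonexpansive,

$$
\|e_{n+1}\|\le\|U_n\|+\mathcal O(\beta_n).
$$

It remains to bound $U_n$. For a constant $C$,

$$
\mathbb E\|U_{n+1}\|_2^2\le(1-\beta_{n+1})^2\,\mathbb E\|U_n\|_2^2+C\beta_{n+1}^2.
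$$

Induction with (15) gives $\mathbb E\|U_n\|_2^2\le C\beta_n$. Since $b>\frac23$, we have $\sum_n\beta_n^{3/2}<\infty$. Hence $\sum_n\beta_{n+1}\|U_n\|<\infty$ almost surely.

The martingale $\sum_n\beta_nM_n$ also converges, so $U_n$ converges. Its limit is $0$, because $\sum_n\beta_n=\infty$. All the assertions follow. ∎
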